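# A comparison of Markov chain Monte Carlo and independent sampling under convex loss: finite reversible chains with nonnegative eigenvalues

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When every likelihood evaluation is expensive, one posterior sample has to serve many purposes. It is used for means, covariance matrices and whole distribution functions. The accuracy of such simultaneous estimates is well understood for the independent samples produced by Rejection Sampling. Hegstad and Omre (undated) give the estimation of several quantities as a reason for wanting such samples, but their comparison of estimators concerns the variance of a single estimate. This article determines how many independent samples a Markov chain run is worth when neither the quantities nor the convex loss are fixed in advance.

Earlier comparisons restrict the loss. For Metropolis-Hastings with independent proposals (MH/IP), variance and total variation are treated in Liu (1996) and Deligiannidis et al. (2024). León and Perron (2004) treat all convex losses for one bounded quantity, with a two-state chain as benchmark. Naor, Rao and Regev (2020) give dimension-free moment bounds for quantities with values in $L^p$. Suprema over general classes are usually bounded by blocking or regeneration, see Yu (1994) and Adamczak (2008). These are upper bounds, and they do not identify the worth of a given chain.

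The sample space is $\Omega=\{1,\ldots,m\}$ with $m\ge2$, and the target is $\pi$. **Throughout, the transition matrix $K$ is irreducible and reversible with respect to $\pi$, its eigenvalues satisfy $1=\lambda_0>\lambda_1\ge\cdots\ge\lambda_{m-1}\ge0$, and the chain $\{X_i\}$ is stationary.** The class contains the MH/IP algorithm, irreducible random scan Gibbs samplers, and every irreducible reversible chain that is lazy, meaning $K(x,x)\ge1/2$. With $Y_1,Y_2,\ldots$ iid from $\pi$, put

$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \hat\pi_k=\frac1k\sum_{i=1}^k\delta_{Y_i}.$$

A *loss* is a finite convex function $\phi$ on the space $\mathcal M$ of signed measures with total mass zero.

**Definition 1** *The run is* worth $k$ samples *if $E\phi(\mu_n-\pi)\le E\phi(\hat\pi_k-\pi)$ for every loss. The largest such $k$ is termed $k^*(n)$. The run is* worth $k$ samples up to the factor $A$ *if, for every even loss,*

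$$E\phi(\mu_n-\pi)\le E\phi\big(A(\hat\pi_k-\pi)\big).\tag{1}$$

The even losses include all increasing convex functions of $\sup_{f\in\mathcal F}|\nu(f)|$, for any bounded class $\mathcal F$. Hence (1) transfers moment bounds for Kolmogorov distances, Wasserstein distances and matrix norms from independent samples to the chain.

**Definition 2** *For a distribution $\nu$ let $H(\nu)=\sum_x\nu_x\log(\nu_x/\pi_x)$. Let*

$$I(\nu)=\min_Q\sum_{x,y}Q(x,y)\log\frac{Q(x,y)}{\nu_xK(x,y)}$$

*be the Donsker-Varadhan rate function, where $Q$ has both marginals equal to $\nu$. The* entropy constant *is $\rho=\inf_{\nu\ne\pi}I(\nu)/H(\nu)$. Let $N(n)$ be the largest integer $k\ge1$ with*

$$k\le\rho n\qquad\text{and}\qquad\sum_{j=1}^{m-1}\lambda_j^{\,n/k}\le k,\tag{2}$$

*and let $N(n)=1$ if there is none.*

For lazy chains, $\rho$ is within a factor 8 of the logarithmic Sobolev constant. It is shown in Section 3 that for each fixed chain

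$$\lim_{n\to\infty}k^*(n)/n=\rho .$$

This limit says nothing about runs that are short compared with the size of $\Omega$. The main result, in Section 5, holds for every $n$. There is an absolute constant $C$, independent of $m$, $\pi$, $K$ and $n$, such that:

- the run is worth $N(n)$ samples up to the factor $C$;
- if it is worth $k$ samples up to a factor $A\ge1$, then $k\le CA^4N(n)$.

The central construction is given in Section 4. Section 6 returns to the comparison of MH/IP and Rejection Sampling.

## 2 The entropy constant

The arguments in this section are standard, see Diaconis and Saloff-Coste (1996), and Wu (2000) for the continuous time form of (c) below. Norms and inner products refer to $\pi$ or $\pi\otimes\pi$. Unless otherwise stated, $c$ and $C$ are positive absolute constants that may change between lines. Put $d_t(x,y)=K^t(x,y)/\pi_y$, so that $\|d_t\|_2^2=\sum_{j\ge0}\lambda_j^{2t}$. The logarithmic Sobolev constant is

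$$\alpha=\inf_{\nu=h\pi\neq\pi}\frac{1-\langle\sqrt h,K\sqrt h\rangle}{H(\nu)}>0 .$$

**Lemma 1**

*(a) $\alpha\le\rho\le1$ and $K(x,x)\le\pi_x^\rho$. If $K$ is lazy, then $\rho\le8\alpha$.*

*(b) $\langle g,Kg\rangle\le\|g\|_{2/(1+\rho)}^2$ for all $g$, and $\lambda_1\le(1-\rho)/(1+\rho)$.*

*(c) $Ee^{k\mu_n(f)}\le\pi(e^f)^k$ for all $f$ and all real $0<k\le\rho n$.*

*(d) $\log Ee^{\mu_n(f)}\ge\nu(f)-(n-1)I(\nu)-H(\nu)$ for all $f$ and $\nu$.*

*(e) For $q\ge4$ there is a $C_q$, depending on $q$ only, such that for all integers $t\ge0$ and $s\ge C_q/\rho$,*

$$\|K^s\|_{4/3\to4}\le1,\qquad \|d_{t+s}\|_q^q\le\|d_t\|_{5/4}.$$

**Proof.** (a) Let $\nu=h\pi$. Since $Q$ has equal marginals, $\nu_x$ may be replaced by $\pi_x\sqrt{h(x)h(y)}$ in the definition of $I$. The log-sum inequality gives $I(\nu)\ge-\log\langle\sqrt h,K\sqrt h\rangle$, hence $\rho\ge\alpha$. Taking $\nu=\delta_x$ gives $K(x,x)\le\pi_x^\rho$. Nonnegative eigenvalues imply $K(x,x)\ge\pi_x$, so $\rho\le1$.

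For lazy $K$, reject each move $x\to y$ with probability $e_{xy}=(1-h(y)/h(x))_+$. The resulting chain preserves $\nu$. Bounding relative entropy by the $\chi^2$ distance gives

$$I(\nu)\le2\sum_{x,y}\nu_xK(x,y)e_{xy}^2\le8\sum_{x,y}\pi_xK(x,y)\big(\sqrt{h(x)}-\sqrt{h(y)}\big)_+^2=8\big(1-\langle\sqrt h,K\sqrt h\rangle\big).$$

(b) It suffices to take $g>0$. Let $Q(x,y)\propto g(x)\pi_xK(x,y)g(y)$, with marginal $\nu$. Inserting $Q$ in the definition of $I$ gives

$$\log\langle g,Kg\rangle\le2\nu(\log g)-(1+\rho)H(\nu)\le(1+\rho)\log\pi(g^{2/(1+\rho)}).$$

A second order expansion around $g=1$ gives the bound on $\lambda_1$.

(c) By (b) and Hölder's inequality, $T=e^{f/2}Ke^{f/2}$ has norm at most $\|e^f\|_{1/\rho}$. Hence $Ee^{n\mu_n(f)}=\langle e^{f/2},T^{n-1}e^{f/2}\rangle\le\|e^f\|_{n/k}^n$. Replace $f$ by $kf/n$.

(d) The stationary chain defined by an optimal $Q$ has relative entropy $H(\nu)+(n-1)I(\nu)$ with respect to $(X_1,\ldots,X_n)$. Apply the variational formula for relative entropy.

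(e) By (b) and the Cauchy-Schwarz inequality for $\langle f,Kg\rangle$, the operator $K$ is a contraction from $L^{2/(1+\rho)}$ to $L^{2/(1-\rho)}$. Jensen's inequality then gives $\|K\|_{b\to e^{2\rho}b}\le1$ for all $b\ge2$. Put $\varepsilon=1/(5q)$. By iteration and duality, $\|K^{\lfloor s/2\rfloor}\|_{1+\varepsilon\to q}\le1$ for $s\ge C_q/\rho$. By Minkowski's inequality this bound may be applied in both variables of $d_t$. Interpolation with $\|d_t\|_1=1$ gives $\|d_{t+s}\|_q\le\|d_t\|_{1+\varepsilon}\le\|d_t\|_{5/4}^{5\varepsilon}$. □

## 3 Comparison for long runs

A strict comparison of large deviations can imply a stochastic ordering of large samples, see Mu et al. (2021) for repeated experiments. In the present problem the two means agree, so the Gaussian range must be handled as well.

**Theorem 1** *For every chain as specified in Section 1, $k^*(n)\le1+\rho(n-1)$ for all $n$, and $k^*(n)/n\to\rho$.*

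**Proof.** Suppose the run is worth $k$ samples. The loss $e^{k\nu(f)}$ and Lemma 1(d) give $k[\nu(f)-\log\pi(e^f)]\le(n-1)I(\nu)+H(\nu)$. The supremum of the left side over $f$ is $kH(\nu)$. This proves the upper bound.

Fix $0<\varepsilon<1$ and put $k=\lfloor(1-\varepsilon)\rho n\rfloor$. In this proof constants may depend on $K$ and $\varepsilon$, and $|\cdot|$ is the maximum norm. Let $U_n=\sqrt k(\mu_n-\pi)$ and $G_n=\sqrt k(\hat\pi_k-\pi)$. Suppose that for infinitely many $n$ the run is not worth $k$ samples. Subtracting supporting affine functions and rescaling gives convex functions $\psi_n\ge0$ with

$$\psi_n(0)=0,\qquad E\psi_n(G_n)<E\psi_n(U_n)=1 .$$

The vectors $U_n$ and $G_n$ have centered Gaussian limits $U$ and $G$, and $G$ has full support in $\mathcal M$. Since $(1+\lambda_1)/(1-\lambda_1)\le1/\rho$, one has $\operatorname{Cov}U\le(1-\varepsilon)\operatorname{Cov}G$.

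The infimum of $\psi_n$ over any fixed ball stays bounded, because $E\psi_n(G_n)<1$. By convexity the $\psi_n$ are locally uniformly bounded, so a subsequence converges locally uniformly to a convex $\psi$. Fatou's lemma gives $E\psi(G)\le1$, and hence

$$E\psi(U)\le E\psi(\sqrt{1-\varepsilon}\,G)\le\sqrt{1-\varepsilon}.$$

This contradicts $E\psi_n(U_n)=1$, provided that

$$\lim_{b\to\infty}\limsup_n E\{\psi_n(U_n);|U_n|>b\}=0.\tag{3}$$

To prove (3), $\mu_n$ is spread over the possible values of $\hat\pi_k$. Add one common uniform variable on $[0,1)$ to the first $m-1$ partial sums of $k\mu_n$ and round down. If $\mu_n\ge\pi/2$, also add independent uniform integers from $[-\sqrt k,\sqrt k]$ to these sums. For large $k$ this defines a distribution $\tilde\mu$ with $E\{\tilde\mu\mid\mu_n\}=\mu_n$ and $|\tilde\mu-\mu_n|\le3/\sqrt k$. When $\mu_n\ge\pi/2$, each value has conditional probability at most $k^{-(m-1)/2}$.

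For large $k$ and $|\nu-\sigma|\le3/\sqrt k$,

$$H(\nu)\ge(1-\varepsilon/2)H(\sigma)-C/k.$$

Near $\pi$ this holds because $H(\sigma)\ge c|\sigma-\pi|^2$ and the gradient of $H$ along the simplex is $O(|\sigma-\pi|)$. Away from $\pi$ it follows from uniform continuity. Lemma 1(c) and the Chernoff bound for compact convex sets now give

$$\Pr\{|\mu_n-\sigma|\le3/\sqrt k\}\le Ce^{-(1+\varepsilon/2)kH(\sigma)} .$$

Stirling's formula gives $\Pr\{\hat\pi_k=\sigma\}\ge ck^{-(m-1)/2}e^{-kH(\sigma)}$ for every possible value $\sigma$. If $\mu_n\ge\pi/2$ fails, $H(\tilde\mu)$ is bounded away from zero. Hence, for $b>3$,

$$\frac{\Pr\{\tilde\mu=\sigma,\ |U_n|>b\}}{\Pr\{\hat\pi_k=\sigma\}}\le Ce^{-c(b-3)^2}+Ck^{(m-1)/2}e^{-ck}.$$

By Jensen's inequality and $E\psi_n(G_n)<1$, the right side also bounds the expectation in (3). □

**Corollary 1** *Consider randomized rules that select $k$ states from the run, repetitions allowed, such that given the run each state $x$ is selected $k\mu_n(x)$ times on average. The largest $k$ for which the selected states can be exactly iid from $\pi$ is $(\rho+o(1))n$.*

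**Proof.** Such a rule gives a coupling with $E\{\hat\pi_k\mid\mu_n\}=\mu_n$. Conversely, such a coupling gives a rule by listing the sample in random order. By Strassen (1965) the coupling exists exactly when the run is worth $k$ samples. □

## 4 Rejection Sampling from a stored run

In this section the visited states are placed, in a bounded number of groups, inside independent samples. Covering a trajectory by independent points is also the purpose of the soft local times of Popov and Teixeira (2015). Here no exceptional event may be discarded, and no uniform bound on the transition densities is available.

Write $S_k=k\hat\pi_k$ and $\bar S_k=S_k-k\pi$.

**Definition 3** *A random nonnegative measure $U$ is* covered with constant $C$ *if $E\psi(U)\le E\psi(CS_k)$ for every increasing convex $\psi$ on $[0,\infty)^m$ with $\psi(0)=0$.*

By convexity, a sum of covered measures is covered with the sum of the constants.

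Assume throughout this section that $k$ satisfies (2) and exceeds a large absolute constant $k_0$. Then $\|d_{\lceil n/k\rceil}\|_2\le\sqrt{1+k}\le k$. By Lemma 1(b) and (e) there is an integer $t$ with $n/k\le t\le Cn/k$ and

$$\|d_t\|_{1000}^{1000}\le k,\qquad\|K^t\|_{4/3\to4}\le1,\qquad\lambda_1^t\le2^{-1000}.$$

Define $R=\sum_{j\ge2}2^{1-j}K^{jt}$. Let $r$ and $r_2$ be the strictly positive densities of $R$ and $R^2$ with respect to $\pi$. With $g(x)=\|d_t(x,\cdot)\|_4\ge1$,

$$\|R\|_{4/3\to4}\le1,\quad r(x,y)\le g(x)g(y),\quad\|r(x,\cdot)\|_4\le g(x),\quad\pi(g^{1000})\le k.\tag{4}$$

Let $Z_0,\xi_1,Z_1,\ldots,\xi_k,Z_k$ be a stationary chain with transition matrix $R$. Given $Z=(Z_0,\ldots,Z_k)$, the $\xi_i$ are independent with densities

$$\kappa_i(y)=\frac{r(Z_{i-1},y)\,r(y,Z_i)}{r_2(Z_{i-1},Z_i)} .$$

Put

$$L=\frac1k\sum_{i=1}^k\kappa_i,\qquad D_i=g(Z_{i-1})\,g(\xi_i)^2\,g(Z_i)\max\Big\{1,\frac1{r_2(Z_{i-1},Z_i)}\Big\}.$$

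Note that $E\kappa_i(y)=1$ and $\kappa_j(\xi_i)\le D_iD_j$.

**Lemma 2** *If $F_i\ge0$ is a function of $(Z_{i-1},\xi_i,Z_i)$, then*

$$E\prod_iF_i\le\prod_i(EF_i^4)^{1/4}.\tag{5}$$

*If $J\subset\{1,\ldots,k\}$ is fixed and the function $u\ge0$ on $\Omega$ is determined by $(Z_{j-1},Z_j)_{j\in J}$, then*

$$E\exp\Big\{\frac12\sum_{i=1}^k\log(1+u(\xi_i))-\frac k2\pi(u)-2\sum_{j\in J}\log D_j\Big\}\le1.\tag{6}$$

**Proof.** Both parts use $\|Fv\|_{4/3}\le\|F\|_2\|v\|_4$ and $\|R^2\|_{4/3\to4}\le1$. Consecutive triples with odd $i$ are separated by one $R^2$ step. Conditioning backwards therefore gives $E\prod_{i\text{ odd}}F_i\le\prod_{i\text{ odd}}(EF_i^2)^{1/2}$. The same holds for even $i$, and Cauchy-Schwarz gives (5).

For (6), put $F=\sqrt{1+u}$. The density of the chain with respect to $\pi^{\otimes(2k+1)}$ is a product of factors $r$. Fix $Z_{j-1}$ and $Z_j$ for $j\in J$, and integrate this density times $\prod_iF(\xi_i)$ over the other variables. A stretch between fixed values $z$ and $z'$ containing $a$ of the $\xi_i$ contributes

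$$\langle r(z,\cdot),FR^2F\cdots R^2F\,r(z',\cdot)\rangle\le g(z)g(z')\|F\|_2^a .$$

At a free end, $r(z,\cdot)$ and $g(z)$ are replaced by 1. Thus $\prod_iF(\xi_i)/\|F\|_2^k$, divided by the product of $g^2$ over the fixed variables, has expectation at most 1. That product is at most $\prod_{j\in J}D_j^2$, and $\|F\|_2^k\le e^{k\pi(u)/2}$. □

The next lemma controls the points at which $L$ is too large for an ordinary rejection step.

**Lemma 3** *Let $\Gamma=\sum_i\log L(\xi_i)\,1\{L(\xi_i)>e^{12}\}$. There is an absolute $\eta\in(0,1)$ with $Ee^{\eta\Gamma}\le C$.*

**Proof.** Say that a random variable $T$ has *order* $b$ if $Ee^{cT}\le e^{Cb}$ for some absolute $c$ and $C$. By Hölder's inequality this is preserved when two such variables are added, or when one is multiplied by a positive absolute constant.

Let $J_0=\{i:D_i>k^{1/10}\}$ and $\kappa_j'=\min\{\kappa_j,k^{1/5}\}$. Define

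$$L_0=\frac1k\sum_{j\in J_0}\kappa_j,\qquad L_1=\frac1k\sum_{j\notin J_0}\kappa_j',\qquad\Delta=\sum_{i\in J_0}\log D_i,$$

$$\Gamma_0=\sum_{i=1}^k\log(1+L_0(\xi_i)),\qquad\Gamma_1=\sum_{i\notin J_0}\log L_1(\xi_i)\,1\{L_1(\xi_i)>e^{11}\}.$$

For $i\notin J_0$ one has $L(\xi_i)=L_0(\xi_i)+L_1(\xi_i)$. For $i\in J_0$ one has $L(\xi_i)\le L_0(\xi_i)+D_i^2$. Hence $\Gamma\le2(\Delta+\Gamma_0+\Gamma_1)$, and it suffices to show that each term has order 1.

*(The term $\Delta$)* Let $j=\lceil0.01\log_2k\rceil\ge4$. Then $r_2\ge2^{2-j}d_{jt}\ge2k^{-1/100}d_{jt}$, and $\|d_{jt}-1\|_2^2\le k\lambda_1^{jt}\le k^{-9}$. Therefore

$$\Pr\{r_2(Z_0,Z_1)<k^{-1/100}\}\le(\pi\otimes\pi)\{d_{jt}<1/2\}\le4k^{-9}.$$

Also $\pi\{g>k^{1/50}\}\le k^{-19}$ by (4), so $\Pr\{i\in J_0\}\le k^{-8}$. Since $E\{1/r_2(Z_0,Z_1)\}=1$, Hölder's inequality gives $ED_i^{1/2}\le(2\pi(g^4))^{1/2}\le k$. Hence $E\{D_i^{1/4};i\in J_0\}\le1/k$, and (5) gives $Ee^{\Delta/16}\le(1+1/k)^{k/4}\le2$.

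*(The term $\Gamma_0$)* Apply (6) with $u=k^{-1}\sum_{j\in J}\kappa_j$, multiply by $k^{-|J|}$ and sum over all $J$. The sum is at most $e$. Keeping only $J=J_0$ inside the expectation, and using $|J_0|\log k\le10\Delta$, gives $Ee^{\Gamma_0/2-22\Delta}\le e$. Hence $\Gamma_0$ has order 1.

*(The term $\Gamma_1$)* First, $\Gamma_1$ is rarely positive. For fixed $y$, use (5) with $F_j=\exp\{\kappa'_j(y)/(4k^{1/5})\}$. Since $EF_j^4\le1+2k^{-1/5}$,

$$\Pr\Big\{\sum_j\kappa_j'(y)>6k\Big\}\le e^{-k^{4/5}}.$$

Given $Z$, the point $\xi_i$ has density $\kappa_i$, and $\kappa_i(\xi_i)\le k^{1/5}$ when $i\notin J_0$. Integrating over $y$ and summing over $i$ gives

$$\Pr\{\Gamma_1>0\}\le k^{6/5}e^{-k^{4/5}}.\tag{7}$$

Next it is shown that $\Gamma_1$ has order $\sqrt k\log k$. Let $l=\lceil\sqrt k\rceil$ and $\kappa_0'=0$. For a list $\mathbf j\in\{0,\ldots,k\}^l$ put

$$L_{\mathbf j}=\frac1l\sum_{a=1}^l\kappa'_{j_a},\qquad B_{\mathbf j}=\{L_{\mathbf j}>e^{10}\},\qquad u_{\mathbf j}=L_{\mathbf j}1_{B_{\mathbf j}},$$

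$$T_{\mathbf j}=\sum_i\log(1+u_{\mathbf j}(\xi_i)),\qquad\Lambda_{\mathbf j}=k\pi(L1_{B_{\mathbf j}}).$$

Given $Z$, the number of $\xi_i$ in $B_{\mathbf j}$ is a sum of independent indicators with mean $\Lambda_{\mathbf j}$. This number is at most $T_{\mathbf j}/10$. Thus for each fixed list

$$E\exp\{\Lambda_{\mathbf j}/2-T_{\mathbf j}/10\}\le1.\tag{8}$$

For a given realization of the chain, draw $l$ indices independently and uniformly from $\{1,\ldots,k\}$, and replace those in $J_0$ by 0. By Hoeffding's inequality, $|L_{\mathbf j}(y)-L_1(y)|>1$ has probability at most $2e^{-2k^{1/10}}$ for each $y$. So there is a list $\mathbf j^*$ avoiding $J_0$ for which $|L_{\mathbf j^*}-L_1|\le1$ at every $\xi_i$, and also outside a set of $\pi$-measure at most $k^{-2}$. For this list

$$\Gamma_1\le T_{\mathbf j^*},\qquad k\pi(u_{\mathbf j^*})\le2\Lambda_{\mathbf j^*}+1,$$

and its set $J$ of nonzero entries has $2\sum_{j\in J}\log D_j\le l\log k$.

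Sum (6) and (8) over all $(k+1)^l$ lists. It follows that $T_{\mathbf j^*}/2-\Lambda_{\mathbf j^*}$ and $\Lambda_{\mathbf j^*}/2-T_{\mathbf j^*}/10$ both have order $\sqrt k\log k$. The first plus twice the second is $0.3\,T_{\mathbf j^*}$, so $\Gamma_1$ has this order too. Finally, (7) gives

$$Ee^{c\Gamma_1/2}\le1+\big(Ee^{c\Gamma_1}\Pr\{\Gamma_1>0\}\big)^{1/2}\le2 .\qquad\square$$

**Lemma 4** *The measure $k\mu_n$ is covered with an absolute constant.*

**Proof.** Extend $\{X_i\}$ to a stationary chain indexed by all integers. Independently of it, let $\tau_0$ be uniform on $\{1-12kt,\ldots,n\}$, and let $\tau_0,\tau_1,\ldots$ have independent increments equal to $jt$ with probability $2^{1-j}$, $j\ge2$. One may take $Z_i=X_{\tau_{2i}}$ and $\xi_i=X_{\tau_{2i-1}}$. The mean increment is $3t$, so Markov's inequality gives

$$\Pr\{\tau_{2i-1}=s\}\ge\frac1{2(n+12kt)}\ge\frac cn,\qquad 1\le i\le k,\quad1\le s\le n.$$

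Hence $k\mu_n\le C\,E\{\sum_i\delta_{\xi_i}\mid X\}$. By Jensen's inequality it suffices to cover $\sum_i\delta_{\xi_i}$.

Put $C_0=\max\{e^{12},4/\eta\}$, $B=\{L>C_0\}$ and $b=1+\lceil4/\eta\rceil$. Rank the indices with $\xi_i\in B$ by decreasing $L(\xi_i)$, breaking ties by index. The points are divided into $2b+1$ groups of three kinds.

*(The points outside $B$)* Draw $k$ indices uniformly with replacement. The first time $i$ is drawn, propose $\xi_i$. On later occasions propose a fresh draw from $\kappa_i$. Given $Z$, the proposals are iid with density $L$. Accept a proposal $y$ with probability $\min\{1,1/L(y)\}$, and otherwise replace it by a draw from the density proportional to $(1-L)_+$. The results are iid from $\pi$, and in this coupling

$$\sum_{\xi_i\notin B}\delta_{\xi_i}\le2C_0\,E\{S_k\mid Z,\xi\}.$$

This group is therefore covered with constant $2C_0$.

*(A single point of rank at most $b$)* Let $\zeta$ be this point, with $\delta_\zeta=0$ if it does not exist. Then $\Pr\{\zeta=y\}\le k\pi_y$. Mark each of $Y_1,\ldots,Y_k$ independently, with probability $\Pr\{\zeta=y\}/(k\pi_y)$ when its value is $y$. The first marked point equals $y$ with probability at least $\Pr\{\zeta=y\}/2$. Hence $E\psi(\delta_\zeta)\le2E\psi(S_k)\le E\psi(2S_k)$.

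*(The ranks $b+s,2b+s,\ldots$, for fixed $1\le s\le b$)* Let $J$ be the set of indices with these ranks. Each term $\log L(\xi_i)$ with $i\in J$ is at most the average over the preceding block of $b$ ranks. So $J$ carries at most the fraction $1/b$ of the total over $B$, and

$$2\sum_{i\in J}\log L(\xi_i)\le\frac\eta2\sum_{i\notin J,\ \xi_i\in B}\log L(\xi_i).\tag{9}$$

Place the points $\xi_i$, $i\in J$, at uniformly chosen distinct positions in a vector of length $k$. Fill the other positions independently from $\pi(\cdot\mid B^c)$. Consider a vector whose coordinates in $B$ are $y_1,\ldots,y_j$. Given $Z$, the density at this vector with respect to $\pi^{\otimes k}$ is

$$\frac{(1-\pi(B))^{j-k}}{k(k-1)\cdots(k-j+1)}\sum_{i_1,\ldots,i_j\text{ distinct}}\ \prod_{a=1}^j\kappa_{i_a}(y_a)\ \Pr\big\{J=\{i_1,\ldots,i_j\}\mid Z,\ \xi_{i_a}=y_a\ \forall a\big\}.$$

The right side of (9) involves only the other $\xi_i$, whose conditional law is unchanged. By Markov's inequality the last probability is at most $E\{e^{\eta\Gamma/2}\mid Z\}\prod_aL(y_a)^{-2}$. The sum of the products of the $\kappa$'s is at most $k^j\prod_aL(y_a)$, and the denominator is at least $(k/e)^j$. Since $L>e$ on $B$ and $\pi(B)\le1/2$, the density is at most

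$$e^{2k\pi(B)}E\{e^{\eta\Gamma/2}\mid Z\}\le E\{e^{\eta\Gamma}\mid Z\}.$$

The last step uses $E\{\Gamma\mid Z\}\ge C_0k\pi(B)$ and Jensen's inequality. By Lemma 3 the unconditional density is at most $C$ everywhere. Hence $E\psi(\sum_{i\in J}\delta_{\xi_i})\le CE\psi(S_k)\le E\psi(CS_k)$. □

## 5 Comparison for runs of any length

The passage from covering to centered errors uses the decomposition theorem of Bednorz and Martynek (2022), in the form given in Talagrand (2021, Theorem 6.8.3). Part (b) below is generic chaining (Talagrand 2021, Theorem 4.5.13). No other property of the functionals $\gamma_1$ and $\gamma_2$ is needed.

**Lemma 5** *(a) Let $\mathcal F$ be a countable class of centered, square integrable functions, let $W_1,\ldots,W_l$ be iid, and put $\mathcal S=E\sup_{\mathcal F}|\sum_if(W_i)|$. Then $\mathcal F\subset\mathcal F_1+\mathcal F_2$ with $0\in\mathcal F_1$ and*

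$$\sqrt l\,\gamma_2(\mathcal F_1,\|\cdot\|_2)+\gamma_1(\mathcal F_1,\|\cdot\|_\infty)+E\sup_{\mathcal F_2}\sum_i|f(W_i)|\le C\mathcal S.$$

*(b) If a linear process $V$ satisfies $\Pr\{|V(f)|\ge u\}\le2\exp(-c\min\{u^2/(l\|f\|_2^2),\,u/\|f\|_\infty\})$ for all $f$ and $u>0$, then $E\sup_{\mathcal F_1}|V(f)|$ is at most $C$ times the sum of the first two terms above.*

The use of many independent copies to pass from seminorms to convex functions is adapted from Liu (2025) and van Handel (2025), who treat Gaussian benchmarks.

**Theorem 2** *There is an absolute constant $C$ such that, for every chain as specified in Section 1, every $n$ and every even loss $\phi$,*

$$E\phi(\mu_n-\pi)\le E\phi\big(C(\hat\pi_{N(n)}-\pi)\big).$$

**Proof.** Put $k=N(n)$. One may assume $\phi(0)=0$, so that $\phi\ge0$. Jensen's inequality gives

$$E\phi(\mu_n-\pi)\le E\phi(\delta_{Y_1}-\pi)\le E\phi(k(\hat\pi_k-\pi)),$$

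which settles $k\le k_0$. Assume $k>k_0$. Put $V=k(\mu_n-\pi)$, and let $C_1$ be the constant in Lemma 4.

*(Seminorms of independent copies)* Superscripts $1,\ldots,M$ denote independent copies. Let $(n_1,\ldots,n_M)$ be an independent multinomial vector with $Mk$ trials and equal probabilities. It is claimed that every seminorm on $\mathcal M^M$ satisfies

$$E\|(V^1,\ldots,V^M)\|\le C\,E\|(\bar S^1_{n_1},\ldots,\bar S^M_{n_M})\|.\tag{10}$$

Write the seminorm as $\sup_{\mathcal F}|\sum_j\nu^j(f_j)|$, with $\mathcal F$ countable and all $\pi(f_j)=0$. The expectation on the right is then the quantity $\mathcal S$ for $Mk$ iid points in $\Omega\times\{1,\ldots,M\}$. Decompose $\mathcal F$ by Lemma 5(a).

By Lemma 1(c), the moment generating function of $\sum_jV^j(f_j)$ is bounded by that of $\sum_j\bar S_k^j(f_j)$. Bernstein's inequality therefore holds, and Lemma 5(b) bounds the contribution of $\mathcal F_1$ by $C\mathcal S$. The contribution of $\mathcal F_2$ is at most

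$$2E\sup_{\mathcal F_2}\sum_jk\mu_n^j(|f_j|)\le2C_1E\sup_{\mathcal F_2}\sum_jS_k^j(|f_j|)\le4C_1E\sup_{\mathcal F_2}\sum_jS^j_{n_j}(|f_j|)\le C\mathcal S.$$

The first inequality applies Lemma 4 to one copy at a time. For the second, keep a random subset of $\min\{n_j,k\}$ points in copy $j$ and use Jensen's inequality, noting that $E\min\{n_j,k\}\ge k/2$. This proves (10).

*(Convex functions)* Let $\chi$ be an even loss with $\chi(0)=0$, and let $a>0$. Then

$$E\chi(\bar S_{n_1})\le a\ \text{ for all }M\quad\Longrightarrow\quad E\chi(V/C)\le a.\tag{11}$$

To see this, apply (10) to the seminorm with unit ball $\{\sum_j\chi(\nu^j)\le Ma\}$. It is at most $1+\sum_j\chi(\nu^j)/(Ma)$, so the expectation on the right of (10) is at most 2. By Markov's inequality, $M^{-1}\sum_j\chi(V^j/C)\le a$ with probability at least $1/2$. The law of large numbers gives (11).

*(Fixed sample size)* Take any $a>E\phi(2\bar S_k)$. With independent random signs $\epsilon_i$, let $\Sigma=\sum_{i\le k}\epsilon_i(\delta_{Y_i}-\pi)$. Symmetrization gives $E\phi(\Sigma)\le a$. Write $\phi(\nu)=\sup_f[\nu(f)-\phi^*(f)]$, where $\phi^*$ is the convex conjugate and $\pi(f)=0$. Let $\phi_1$ be the supremum over those $f$ with $\phi^*(f)\le2^ka$. Let $\phi_2$ be the supremum over the class $\mathcal G$ of the remaining $f$ together with $f=0$. Then $\phi\le\phi_1+\phi_2$.

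For $s\ge0$ one has $\phi_1(s\nu)\le s\phi(\nu)+(s-1)_+2^ka$. With $b=\lceil n_1/k\rceil$, one has $Eb\le2$ and $E(b-4)_+\le Ee^{n_1-3k}\le2^{-k}$. By convexity,

$$E\phi_1(\bar S_{n_1}/4)\le E\phi_1(b\bar S_k/4)\le a .$$

Hence (11) gives $E\phi_1(V/C)\le a$.

All signs $\epsilon_i$ agree with those of $f(Y_i)$ with probability at least $2^{-k}$. Therefore $a\ge2^{-k}(k\pi(|f|)-\phi^*(f))$, and $k\pi(|f|)\le2\phi^*(f)$ on $\mathcal G$. Using Lemma 4, this bound and symmetrization in turn gives

$$\begin{aligned}E\phi_2\Big(\frac V{4C_1}\Big)&\le E\sup_{\mathcal G}\big[\tfrac14S_k(|f|)-\phi^*(f)\big]\le\tfrac12E\sup_{\mathcal G}\big[\tfrac12\bar S_k(|f|)-\phi^*(f)\big]\\&\le\tfrac12E\sup_{\mathcal G}\Big[\sum_i\epsilon_i|f(Y_i)|-\phi^*(f)\Big].\end{aligned}$$

The contraction principle with additive offsets (Meir and Zhang 2003) states that applying a 1-Lipschitz map to the coefficients of the $\epsilon_i$ cannot increase such an expected supremum. So the last expression is at most $\frac12E\phi(\Sigma)\le a$.

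Altogether $E\phi(V/C)\le2a$, and hence $E\phi(V/(2C))\le a$. Let $a$ decrease to $E\phi(2\bar S_k)$ and rescale the argument of $\phi$. □

The next theorem shows that both conditions in (2) are necessary up to constants, for each individual chain.

**Theorem 3** *There is an absolute constant $C$ such that, for every chain as specified in Section 1 and every $n$, a run that is worth $k$ samples up to a factor $A\ge1$ has $k\le CA^4N(n)$.*

**Proof.** One may assume that $k/A^4$ exceeds a large absolute constant.

*(The entropy condition)* Let $\nu=h\pi$, $v=\log\frac{1+h}2$ and $\Theta=\nu(v)-\pi(v)=\pi((h-1)v)$. For $h\ge0$,

$$(h-1)v\ge c(h\log h-h+1),\qquad(h-1)v\ge2\cosh v-2 .$$

Hence $\Theta\ge cH(\nu)$, and $\pi(e^{sv})\pi(e^{-sv})\le e^{s^2\Theta}$ for $0\le s\le1$.

Put $\theta=1/(2A^2)$, $U=k\theta(\mu_n-\pi)(v)$ and $U'=kA\theta(\hat\pi_k-\pi)(v)$. By (1), $E\cosh U\le E\cosh U'$. Since $Ee^{-U}$ and $Ee^{\pm U'}$ are at least 1,

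$$Ee^U\le Ee^{U'}+Ee^{-U'}-1\le Ee^{U'}Ee^{-U'}\le e^{kA^2\theta^2\Theta}.$$

Lemma 1(d) now gives $k\Theta/(4A^2)\le nI(\nu)+H(\nu)$. Thus $ck/A^2\le\rho n+1$, and

$$1\le1/\rho\le CA^2n/k.\tag{12}$$

*(The eigenvalue condition)* Let $T=\lceil8An/k\rceil\le n$ and $u>0$. Put $F=\{d_{T-1}>u\}\subset\Omega^2$. Let $\mathcal E$ be the event $(X_1,X_T)\in F$, and suppose $\beta=\Pr\{\mathcal E\}>0$. Then $(\pi\otimes\pi)(F)\le\beta/u$. Define the symmetric function

$$G=\sup_{a,b\ge0}(K^a\otimes K^b)1_F.$$

Call $x$ and $y$ *linked* if $G(x,y)\ge\beta/4$, and let $\gamma$ be the $\pi\otimes\pi$-probability of being linked. The maximal inequality of Stein (1961) states that $\|\sup_a|K^af|\|_2\le C\|f\|_2$ for reversible $K$. Applied in each variable it gives $\|G\|_2^2\le C\beta/u$, so $\gamma\le C/(\beta u)$.

For $1\le i\le j\le T$, reversibility gives

$$\Pr\{\mathcal E\mid X_i,\ldots,X_j\}\le G(X_i,X_j).$$

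For fixed $i$ the left side is a martingale in $j$. Call $i$ *bad* if it ever falls below $\beta/4$. By optional stopping, $\Pr\{\mathcal E,\ i\text{ bad}\}\le\beta/4$. Markov's inequality shows that, with probability at least $\beta/2$, at least $T/2$ indices are not bad. The states visited at these indices form a set $W$ in which all pairs, equal or not, are linked.

Let $\mathcal W$ be the family of all sets with this property. Each has $\pi(W)\le\sqrt\gamma$. Suppose that $\gamma\le k^{-2}$, and use the even loss

$$\phi(\nu)=\Big(\max_{W\in\mathcal W}|\nu(W)|-2A/k\Big)_+ .$$

On the event just described, $(\mu_n-\pi)(W)\ge3A/k$. Hence $E\phi(\mu_n-\pi)\ge A\beta/(2k)$. On the other hand, $\phi(A(\hat\pi_k-\pi))$ is at most $A$, and it vanishes unless two of the $Y_i$ are linked. Its expectation is therefore at most $Ak^2\gamma$. By (1), $\beta\le2k^3\gamma$. This inequality is trivial when $\gamma>k^{-2}$.

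It follows that $\Pr\{d_{T-1}(X_1,X_T)>u\}\le C(k^3/u)^{1/2}$ for every $u$. Integration gives

$$\|d_{T-1}\|_{5/4}^{5/4}=E\,d_{T-1}(X_1,X_T)^{1/4}\le Ck^{3/4},$$

so $\|d_{T-1}\|_{5/4}\le k$. With $s=\lceil C_4/\rho\rceil$, Lemma 1(e) gives

$$\sum_j\lambda_j^{2(T-1+s)}\le\|d_{T-1+s}\|_4^2\le\sqrt k .$$

By (12), both $2(T-1+s)$ and $1/\rho$ are at most $C'A^2n/k$ for an absolute $C'$. The integer $\lfloor k/(C'A^2)\rfloor$ is at least $\sqrt k$, and it therefore satisfies (2). □

## 6 MH/IP algorithm and Gibbs sampler

Let $p$ be a strictly positive proposal distribution. Order the states so that the weights $w_i=\pi_i/p_i$ decrease, and put $\pi_*=\min_i\pi_i$.

**Corollary 2** *The MH/IP algorithm with $w_1>1$ has $N(n)=\max\{1,\lfloor\rho n\rfloor\}$, and*

$$\frac1{w_1\,(2+\log(1/\pi_*))}\le\rho\le\frac1{(w_1-1)\log(1/\pi_1)} .$$

**Proof.** By Liu (1996), $\lambda_i$ is the rejection probability in state $i$, and $\lambda_1=1-1/w_1$. Lemma 1(a) gives $\lambda_i\le K(i,i)\le\pi_i^\rho$. Hence $\sum_{i\ge1}\lambda_i^{1/\rho}\le1$, so the first condition in (2) implies the second. The case $i=1$ gives the upper bound on $\rho$.

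Since $K(i,j)\ge\pi_j/w_1$, the constant $\alpha$ is at least $1/w_1$ times that of iid sampling. By Diaconis and Saloff-Coste (1996) the latter is $(1-2\pi_*)/\log(1/\pi_*-1)$, read as $1/2$ when $\pi_*=1/2$. This is at least $1/(2+\log(1/\pi_*))$. □

Rejection Sampling with the optimal envelope yields on average $n/w_1$ independent samples from $n$ proposals. For a single variance, MH/IP loses at most a factor 2 against this number. When all convex losses are admitted and $w_1\ge2$, it loses in the long run a factor of at least $\frac12\log(1/\pi_1)$. The cause is long stays in one state, which a variance barely registers.

The eigenvalue condition matters for other algorithms. Consider the random scan Gibbs sampler for the uniform distribution on $\{0,1\}^\ell$, $\ell\ge2$. Here $\alpha=1/(2\ell)$ and $\lambda_1=1-1/\ell$, so $1/(2\ell)\le\rho\le1/(2\ell-1)$. The eigenvalue $\lambda_1$ has multiplicity $\ell$. For $n\le\ell^{3/2}$, condition (2) therefore forces

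$$N(n)\le\max\Big\{1,\frac{2n}{(\ell-1)\log\ell}\Big\}.$$

The number of ones is itself a Markov chain, with the same bounds on $\rho$ and simple eigenvalues $1-j/\ell$. For this chain $N(n)=\max\{1,\lfloor\rho n\rfloor\}$, without the logarithm. The two chains have the same spectral gap, and their entropy constants and worst-case mixing times are of the same order. Hence these three quantities do not determine the worth of a run.

## 7 Closing remarks

For stationary, finite, reversible chains with nonnegative eigenvalues, the long-run number of independent samples per step under convex loss is exactly $\rho$. For even losses and a constant factor in the error, the worth of a run of any length is $N(n)$ up to absolute constants. Every bound on an expected even loss for $N(n)$ independent samples thus carries over to the chain, with no dependence on the number of states or of estimated quantities.

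The criterion is demanding, since it includes losses that are sensitive to rare events. For one particular quantity and loss, a run may be worth much more than $N(n)$ samples. The selection rule in Corollary 1 depends on $K$, and no efficient implementation is claimed. Non-reversible chains and non-stationary starts are not treated.

## References

Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability 13*, pp. 1000–1034.

Bednorz, W. and R. Martynek (2022). The suprema of infinitely divisible processes. *Annals of Probability 50*, pp. 397–417.

Deligiannidis, G., P. E. Jacob, E. M. Khribch, and G. Wang (2024). On importance sampling and independent Metropolis-Hastings with an unbounded weight function. arXiv:2411.09514.

Diaconis, P. and L. Saloff-Coste (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability 6*, pp. 695–750.

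Hegstad, B. K. and H. Omre (undated). A comparison of Rejection Sampling and Metropolis-Hastings algorithm. Norwegian University of Science and Technology.

León, C. A. and F. Perron (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability 14*, pp. 958–970.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing 6*, pp. 113–119.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research 4*, pp. 839–860.

Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica 89*, pp. 475–506.

Naor, A., S. Rao, and O. Regev (2020). Concentration of Markov chains with bounded moments. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 56*, pp. 2270–2280.

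Popov, S. and A. Teixeira (2015). Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society 17*, pp. 2545–2593.

Stein, E. M. (1961). On the maximal ergodic theorem. *Proceedings of the National Academy of Sciences 47*, pp. 1894–1897.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics 36*, pp. 423–439.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems* (Second ed.). Springer.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

Wu, L. (2000). A deviation inequality for non-reversible Markov processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 36*, pp. 435–445.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability 22*, pp. 94–116.
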